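# Node Parsing with Bounded Node Memory Is Not Universal, Even over All Edge Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Node Parsing Algorithm (NPA) of Brüel-Gabrielsson is universal on graphs when the nodes of each processed subgraph carry distinct encodings. We show that a fixed amount of memory per node cannot replace this requirement, even with exact averaging over edge orders. For all $q$ and $p$ we construct two non-isomorphic connected simple graphs, of size doubly exponential in $(3q)^{O(p)}$, on which every parser with $q$ states per node and $p$ passes has exactly the same output distribution. Each pass reads the edges in an independent uniformly random order. The parser may use unlimited memory for subgraphs and may read the Weisfeiler–Leman color of every endpoint. For the one-state baseline of NPA we give such a pair on 25 nodes. For models that only read node colors from a palette of size $q$ we give a pair on $O(q^2)$ nodes. This proves Markström's conjecture that no homomorphism polynomial of fixed order determines all graphs.

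## 1 Introduction

Graph neural networks (GNNs) on anonymous nodes are limited by the Weisfeiler–Leman (WL) test [2, 3]. One remedy is to give the nodes distinct identifiers and average over the arbitrary choices involved [4, 5]. The Node Parsing Algorithm (NPA) of Brüel-Gabrielsson [1] builds its identifiers as it goes. It reads one edge at a time, maintains an encoding $c(S)$ of each connected subgraph $S$ formed so far, and updates a value $h(v)$ at each node. Its output determines the input graph provided that, among other conditions, the $h$-values within each subgraph are distinct [1, Theorem 8]. Node memory must then grow with the graph.

There is reason to hope that this is unnecessary. The baseline NPBA of [1] never updates $h$, and it performs about as well as NPA on the benchmarks reported there. Both methods are also averaged over random edge orders, a technique called *subgraph dropout*. A distribution over all orders carries far more information than one run, so it might determine the graph even when no single run does. For NPBA, this question appears as a commented-out open problem in the arXiv source of [1]. The multigraphs called NPBA-Hard in [1] exploit only the fact that NPBA cannot tell a loop from an edge between two equal subgraphs. They say nothing about connected simple graphs, or about parsers with a few bits per node.

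Earlier lower bounds do not settle the question. Loukas [6] bounds the depth and width of message passing. Closest to our work, Nerem et al. [7] show that GNNs with a fixed palette of random colors can need exponentially many trials. Their obstruction is statistical: a rare coloring does reveal the graph. Work on persistent homology has studied color-based and equivariant filtrations [8, 9], whereas averaging a parser uses every edge filtration. Exact coincidences are known for graph polynomials, including the Tutte polynomial [10] and the polychromate [11]. For the homomorphism polynomial of order $q$, Markström [12] found coincidences for $q\le3$ and conjectured that they exist for every $q$. We know of no earlier proof.

We use several classical ideas. Attaching a symmetric piece in two different ways is the rotor method of Tutte [10]. Antisymmetrizing over more objects than a model can distinguish is familiar from the theory of partition functions [13]. Our count of local computations resembles a count of clique-width expressions [14], and our last example uses the parity gadget of Cai, Fürer and Immerman [15].

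Our contributions are the following. (i) For every fixed number of node states and passes, two non-isomorphic graphs give exactly the same output distribution under all such parsers. This holds for uniformly random edge orders, and for degree-sorted orders with uniformly random tie-breaking. (ii) For NPBA there is such a pair on 25 nodes. (iii) Markström's conjecture holds, with graphs on $O(q^2)$ nodes. The main text gives the statements and constructions, and the Appendix gives the proofs.

## 2 Theory

This section (i) defines a class of parsers, (ii) shows that it covers NPA with bounded node memory, under the sorting rules of [1], and (iii) states the lower bound.

### 2.1 Preliminaries

Graphs are finite, simple, connected and unlabeled, with at least one edge. We write $[q]=\{1,\dots,q\}$.

**Definition 1.** The *type* $\chi(v)$ of a node is the sequence of its colors in all rounds of WL color refinement. Colors are written as nested multisets, so types can be compared across graphs.

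The degree of $v$ is a function of $\chi(v)$. So is any feature of $v$ computed by a deterministic message-passing GNN on anonymous nodes [2, 3].

**Definition 2.** A *schedule* with $p$ passes of a graph with $m$ edges is a sequence of nodes $(v_1,\dots,v_{2pm})$ with the following property. Each of its $p$ consecutive segments of length $2m$, called *passes*, lists every edge exactly once as a pair $(v_{2i-1},v_{2i})$. We call $i$ a *step*, and the positions $2i-1$ and $2i$ its *slots*.

**Definition 3.** A *parser* with $q$ states and $p$ passes consists of a controller with unlimited memory and computing power. Each node has an *address* made of an integer *tag* and a *state* in $[q]$. All states start at 1. At the start of each pass all tags are set to 0, and states are kept. Step $i$, on the edge $(u_1,u_2)$, proceeds as follows.

1. The controller reads the types and addresses of $u_1$ and $u_2$.
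2. As a function of all its readings so far, it chooses states $y_1,y_2$ and maps $f_1,f_2$ from (type, state) pairs to states.
3. The endpoints receive the addresses $(i,y_1)$ and $(i,y_2)$.
4. Every other node whose tag is nonzero and equals the old tag of $u_1$ receives tag $i$, and its state is updated by $f_1$. Every remaining node whose tag is nonzero and equals the old tag of $u_2$ receives tag $i$, and its state is updated by $f_2$.

The *transcript* is the list of all readings. The output is any function of the transcript.

The nodes sharing a nonzero tag form a connected component of the edges read so far in the pass. Thus the controller always knows which components an edge joins, and it can store anything about them. Unlike NPA, it can also update the endpoints separately from other nodes.

**Definition 4.** For a given parser, let $N_G(\tau)$ be the number of schedules of $G$ with transcript $\tau$. Graphs $G$ and $H$ are *$(q,p)$-equivalent* if $N_G=N_H$ for every parser with $q$ states and $p$ passes.

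Recall the step of NPA. When an edge $(u_1,u_2)$ joins subgraphs $S_1$ and $S_2$, possibly equal, to form $S_{1,2}$, it sets
$$c(S_{1,2})=r_c\big(\{(c(S_1),h(u_1)),(c(S_2),h(u_2))\},\mathbb 1_{S_1=S_2}\big).$$
It then replaces $h(v)$ by $r_v(c(S_{1,2}),h(v),\mathbb 1_{v\in S_1})$ for every $v\in S_{1,2}$. The output is the multiset $W(G)$ of all encodings and the multiset $C(G)$ of final ones. NPBA uses $c(S_{1,2})=r_c(\{c(S_1),c(S_2)\})$ instead.

**Lemma 1.** Let the initial node labels be any function of the types. Suppose that, in every run of NPA on a set of graphs, each processed subgraph has at most $q$ distinct $h$-values among its nodes of any one type. Then on these graphs $W$ and $C$ are the output of a single one-pass parser with $q$ states. For NPBA one state suffices.

The hypothesis holds whenever $h$ is stored in $\log_2q$ bits. The encodings $c$ are unrestricted.

**Definition 5.** A random schedule is *standard* if each pass is generated with fresh randomness as follows. The edges are sorted by a key that depends only on the types of their endpoints. The endpoints of each edge are ordered by a key that depends only on their readings and the transcript so far. All ties are broken uniformly at random.

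Constant keys give uniformly random schedules. The four edge sorts of [1], with uniform tie-breaking, are standard. So are its random and level-based endpoint sorts.

**Lemma 2.** If $G$ and $H$ are $(q,p)$-equivalent, then every parser with $q$ states and $p$ passes has the same output distribution on $G$ and $H$ under any standard random schedule. This remains true if the controller is randomized.

### 2.2 Bounded Node Memory

**Theorem 1.** For all $q,p\ge1$ there are two non-isomorphic $(q,p)$-equivalent connected simple graphs with at most
$$2^{2^{(3q)^{90p}}}$$
nodes.

The pair depends only on $q$ and $p$, so no choice of weights separates it. Lemmas 1 and 2 give the consequence for NPA.

**Corollary 1.** Let $G,H$ be the graphs of Theorem 1 for $p=1$. Suppose NPA uses a standard random schedule and keeps at most $q$ distinct $h$-values per type in each processed subgraph. Then $(W,C)$ has the same distribution on $G$ and $H$. In particular, the expected prediction under subgraph dropout, with any number of runs, misses the indicator function of the class of $G$ by at least $1/2$ on one of the two graphs.

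Hence an NPA with a standard random schedule whose output distributions separate all connected graphs with at most $n$ nodes needs more than $\frac13(\log_2\log_2n)^{1/90}$ distinct $h$-values in some subgraph.

**Remark 1.** Combining NPA with GNN features is suggested in [1]. Since our parsers read types, this does not restore universality under bounded node memory, whether the features serve as labels, sort keys or inputs to $r_c$.

## 3 Method

We attach many small graphs, called blocks, to a frame that records the parity of their arrangement. In every run, two blocks are parsed in the same way, and exchanging their contents reverses the parity without changing the transcript. We proceed by (i) describing the schedules with a given transcript, (ii) bounding the number of ways to parse a block, (iii) building the graphs, and (iv) proving exact cancellation.

### 3.1 Chains and Patterns

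Fix a parser and a transcript $\tau$ that occurs on some graph. The transcript records a type and an address at every slot, and it determines all choices of the controller.

Let $s$ be a slot of step $i$, and let $j\ge i$ be a step of the same pass. Consider a node that has the type recorded at $s$, occupies $s$, and is not an endpoint at steps $i+1,\dots,j$. Its address after step $j$ is determined by $\tau$, and we denote it by $\mathrm{ad}_s(j)$. We define:

- $s\to s'$ if $s'$ belongs to a later step $j$ of the same pass and $\mathrm{ad}_s(j-1)$ is the address recorded at $s'$;
- $\mathrm{in}(s)$ is the state recorded at $s$ if the recorded tag is 0, and is $\bot$ otherwise;
- $\mathrm{out}(s)$ is the state in $\mathrm{ad}_s(j)$, where $j$ is the last step of the pass.

**Definition 6.** A set of slots is a *chain* if its slots in each pass can be arranged as a nonempty directed path under $\to$, and these paths satisfy two conditions. The first slot in pass 1 has $\mathrm{in}=1$. In each later pass, the value $\mathrm{in}$ of the first slot equals the value $\mathrm{out}$ of the last slot in the preceding pass.

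**Lemma 3.** A schedule of the same length as $\tau$ has transcript $\tau$ if and only if, for every node $v$, the slots occupied by $v$ record the type $\chi(v)$ and form a chain.

**Definition 7.** Let $I$ be a set of steps. Let $J$ be a set of slots of these steps that all record the same type; we call them *inner*. The *pattern* of $(I,J)$ consists of the steps in $I$ with their pass numbers and their two slots, the subset $J$, and the restrictions of $\mathrm{in}$, $\mathrm{out}$ and $\to$ to $J$.

A pattern does not record the order of steps within a pass. It still determines which subsets of $J$ are chains.

**Lemma 4.** Over all parsers with $q$ states and $p$ passes, and all transcripts, there are at most $(3q)^{30pk}$ non-isomorphic patterns with $k$ steps in each pass.

This bound is exponential in $k$, while the number of 7-regular graphs with $\Theta(k)$ edges grows faster than any exponential.

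### 3.2 The Construction

Set
$$L=(3q)^{30p},\qquad t=L^2,\qquad b=8t,\qquad k=36t,\qquad M=L^k+1 .$$

**Lemma 5.** There are $M$ pairwise non-isomorphic 7-regular graphs $T_1,\dots,T_M$ on the node set $[b]$. They need not be connected.

The *frame* has a hub $z$ and terminals $x_1,\dots,x_M$. For each even permutation $\pi$ of $[M]$ it also has a path on nodes $(\pi,1),\dots,(\pi,M)$. We join $(\pi,1)$ to $z$, and we join each $(\pi,j)$ to $x_{\pi(j)}$.

Next we add *blocks* $B_1,\dots,B_M$, each a copy of $[b]$, and join every node of $B_i$ to $x_i$. For a permutation $\sigma$ of $[M]$, the graph $G_\sigma$ is obtained by placing $T_{\sigma(i)}$ on $B_i$ for each $i$. All $G_\sigma$ are connected and have the same node set. Each block meets exactly $b+7b/2=k$ edges.

**Lemma 6.** The graphs $G_\sigma$ and $G_{\sigma'}$ are isomorphic if and only if $\operatorname{sgn}\sigma=\operatorname{sgn}\sigma'$. The type of a node does not depend on $\sigma$, and all block nodes have the same type.

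### 3.3 Exact Cancellation

**Lemma 7.** For every parser with $q$ states and $p$ passes, and every transcript $\tau$,
$$\sum_\sigma\operatorname{sgn}(\sigma)\,N_{G_\sigma}(\tau)=0 .$$

The proof writes this sum as a sum of $M\times M$ determinants, with one row per block. A row depends only on the pattern of its block. There are fewer than $M$ patterns, so every determinant has two equal rows. Theorem 1 follows by taking one even and one odd $\sigma$.

### 3.4 Corollaries

The same argument gives equivalence classes of exponential size.

**Corollary 2.** For all $q,p\ge1$ there is an $n_0$ such that, for every $R\ge1$, there are $2^R$ pairwise non-isomorphic and pairwise $(q,p)$-equivalent connected simple graphs with $Rn_0+1$ nodes.

## 4 Small Examples

Much smaller graphs suffice when a model sees components but has no node states, or sees fixed node colors but no components.

### 4.1 The Baseline

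Let $D$ have five terminals, indexed by $\mathbb Z_5$, and one node for each of the twenty ordered pairs $(i,j)$ of distinct elements of $\mathbb Z_5$. Join $(i,j)$ to terminal $i$. Join $(i,j)$ to $(i',j')$ when the four entries are distinct and $(i,j,i',j',\ell)$ is an even arrangement of $\mathbb Z_5$, where $\ell$ is the remaining element. This relation is symmetric, and the pair nodes form a dodecahedron.

Let $G$ be $D$ with the pentagon $i\sim i+1$ added on the terminals. Let $H$ be $D$ with the pentagram $i\sim i+2$ added instead.

**Theorem 2.** The connected simple graphs $G$ and $H$, each with 25 nodes and 55 edges, are non-isomorphic and $(1,1)$-equivalent. Hence NPBA has the same output distribution on them under every standard random schedule.

This answers the question about NPBA in the negative.

**Remark 2.** With one state, the transcript contains the merge tree of the edge filtration and the component in which each cycle is born. So independent weights from a common continuous distribution on the edges give $G$ and $H$ the same distribution of single-linkage dendrograms. The two graphs also have the same WL types.

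### 4.2 A Fixed Palette

Suppose a model colors the nodes independently from $[q]$ and sees only the sizes of the color classes and the numbers of edges within and between them. The distribution of what it sees is determined by the homomorphism polynomial
$$P_q(G)=\sum_{\varphi:V(G)\to[q]}\ \prod_{v\in V(G)}\lambda_{\varphi(v)}\prod_{uv\in E(G)}\mu_{\varphi(u)\varphi(v)},$$
where the $\lambda_a$ and $\mu_{aa'}=\mu_{a'a}$ are indeterminates.

Let $f(q)$ be the least number of nodes of two non-isomorphic graphs with the same $P_q$. Markström showed that $f(q)>q$, $f(2)=8$ and $f(3)=10$. He conjectured that $f(q)$ is always finite and asked for its growth rate [12, Conjecture 5.2 and Problem 5.3].

**Theorem 3.** For every $q\ge1$ there are two non-isomorphic connected simple graphs with the same $P_q$ and with $\frac92q(q+1)+5q+13$ nodes. Thus $f(q)=O(q^2)$.

As in [7], a parity gadget hides the difference between the graphs whenever one of its inputs is monochromatic. Our inputs are all the pairs from a common set of $q+1$ nodes, so every coloring has a monochromatic input.

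## 5 Discussion

No fixed node memory makes a parser with a fixed number of passes universal under standard random schedules. Neither unlimited subgraph encodings nor GNN features change this, and the obstruction is an identity of distributions that no amount of sampling overcomes.

The quantitative bound in Theorem 1 is weak. One pass with $n$ states suffices on $n$-node graphs, since the controller can number the nodes as they appear. Our lower bound is only a power of $\log\log n$, and we do not determine the true threshold. Likewise, Theorem 3 leaves $f(q)$ between linear and quadratic.

Our results also depend on how edges are ordered. An order derived from a node numbering, or from an invariant stronger than WL types, can itself carry information and is not covered by Lemma 2. Finally, the graphs of Theorem 1 have nodes of very large degree. We do not know whether a constant number of states suffices for all planar graphs or all cubic graphs.

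## 6 Broader Impact

This work is theoretical. It identifies conditions under which a universality guarantee for a graph model does not carry over to an implementation with fixed precision.

# Appendices

## A Theory

### A.1 Proof of Lemma 1

For each current component $S$ with at least one edge, the controller stores $c(S)$ and a table under the tag of $S$. For each type, the table matches the states in use in $S$ with the $h$-values present in $S$. A node with tag 0 is a one-node subgraph, and its $h$-value and encoding are functions of its type.

At any step, the two readings therefore determine $c(S_1)$, $c(S_2)$, $h(u_1)$ and $h(u_2)$. Also, $S_1=S_2$ exactly when the two tags are equal and nonzero. The controller computes $c(S_{1,2})$ and applies $r_v$ to the $h$-values of $S_1$ and $S_2$. The results are precisely the $h$-values present in $S_{1,2}$, so there are at most $q$ for each type. Numbering them gives the new table and the choices $y_1,y_2,f_1,f_2$. On inputs outside the given set, the controller acts arbitrarily if a table overflows.

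Every node is read at some step, so the transcript determines all encodings. NPBA does not use $h$ after initialization, so it needs no table and only one state. ∎

### A.2 Proof of Lemma 2

The probability of a schedule is a product of factors, one for the edge order in each pass and one for each orientation. An edge order has probability 0 if its keys are not sorted. Otherwise it has probability $\prod_j1/t_j!$, where the $t_j$ are the sizes of the groups of equal keys. Given the past, an orientation has probability $0$, $1/2$ or $1$.

All these factors can be computed from the transcript. Hence a schedule with transcript $\tau$ has a probability $w(\tau)$ that does not depend on the graph. The transcript $\tau$ then has probability $w(\tau)N_G(\tau)=w(\tau)N_H(\tau)$ on both graphs. For a randomized controller, condition on its random choices. ∎

## B Method

### B.1 Proof of Lemma 3

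Suppose the run agrees with $\tau$ before step $j$. Then the controller has made the choices prescribed by $\tau$. Let $v$ be an endpoint at step $j$. Every node occurs in every pass, and nodes with tag 0 change only when they are endpoints. So the address of $v$ just before step $j$ is:

- $\mathrm{ad}_s(j-1)$, if the latest earlier slot $s$ of $v$ is in the current pass;
- $(0,\mathrm{out}(s))$, if that slot is in the preceding pass;
- $(0,1)$, if $v$ has no earlier slot.

Let $s'$ be the slot of $v$ at step $j$. The reading at $s'$ agrees with $\tau$ if and only if the recorded type is $\chi(v)$ and, in the three cases respectively, $s\to s'$, or $\mathrm{in}(s')=\mathrm{out}(s)$, or $\mathrm{in}(s')=1$.

By induction on $j$, the transcript is $\tau$ exactly when these conditions hold at all slots. The relation $\to$ points strictly forward in time, so a directed path lists its slots in time order. The conditions are therefore those of Definition 6. ∎

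### B.2 Proof of Lemma 4

The relation $\to$ does not cross passes. It suffices to bound the number of patterns of one pass by $(3q)^{30k}$.

*The forest of steps.* Call step $i$ a child of step $j$ if the tag $i$ is recorded at step $j$. After step $j$ no node has tag $i$. So each step has at most one parent and at most two children. We count a step among its own ancestors and descendants. For a slot $s$ of step $i$, the tag in $\mathrm{ad}_s(j)$ is the latest ancestor of $i$ that is at most $j$, and the address changes only at ancestors of $i$.

For a step $j$, partition the inner slots of its descendants according to $\mathrm{ad}_s(j)$, and call the partition $\Pi_j$. All these addresses have tag $j$, so $\Pi_j$ has at most $q$ parts. We use two facts.

(a) If $s'$ is an inner slot of step $j$, then the set of inner slots $s$ with $s\to s'$ is empty or is a part of $\Pi_i$ for a child $i$ of $j$. Indeed, if the tag recorded at $s'$ is 0, the set is empty. Otherwise the recorded address is $(i,y)$ for a child $i$, and the set consists of the inner slots $s$ of descendants of $i$ with $\mathrm{ad}_s(i)=(i,y)$.

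(b) The partition $\Pi_j$ arises by uniting some of the following sets: the parts of $\Pi_i$ for the children $i$ of $j$, and the singletons of the inner slots of step $j$. This holds because all inner slots record the same type, so equal addresses receive equal updates.

*A short description.* Consider a machine with a stack of lists, each list consisting of disjoint sets of slots. It has four kinds of instruction.

- **New** pushes an empty list.
- **Join** replaces the top two lists by their concatenation.
- **Unite** names two positions in the top list and replaces the sets there by their union, placed at the earlier position.
- **Step** creates a step with two slots. For each slot it either declares the slot not inner, or gives its values $\mathrm{in}$ and $\mathrm{out}$ and the position in the top list of its set of $\to$-predecessors. Position 0 means the empty set. It then appends each new inner slot to the top list as a singleton.

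Call a step *relevant* if it has a descendant in $I$. We define recursively a program for each relevant step $j$, which pushes $\Pi_j$ onto the stack:

1. Run the programs of the relevant children of $j$. Execute Join if there are two such children, and New if there are none.
2. If $j\in I$, execute Step. This is possible by (a).
3. Use Unite instructions to turn the top list into $\Pi_j$. This is possible by (b).

Running the programs of all relevant roots creates an isomorphic copy of the pattern.

*Counting.* There are $k$ Step instructions. Each New is immediately followed by a Step, so there are at most $k$ of them. Each Join lowers the stack, so there are at most $k$ Joins. At most $2k$ singletons are created, so there are at most $2k$ Unites. The program thus has at most $5k$ instructions, and we pad it with blanks to exactly that length.

Every list has at most $2q+2$ sets, and at most $2q$ when a Step begins. The number of possible instructions, including the blank, is therefore at most
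$$3+(2q+2)^2+\big(1+(q+1)\,q\,(2q+1)\big)^2\le 3+16q^2+49q^6<(3q)^6 .$$
Hence there are at most $(3q)^{30k}$ programs. ∎

### B.3 Proof of Lemma 5

Split $[b]$ into eight groups of size $t$, and put a perfect matching between every two groups. This gives $(t!)^{28}$ distinct 7-regular graphs on $[b]$. An isomorphism class contains at most $b!\le(8t)^{8t}$ of them. Using $t!\ge(t/e)^t$, the number of classes is at least
$$\left(\frac{t^{20}}{e^{28}\,8^8}\right)^t=\left(\frac{L^{40}}{e^{28}\,2^{24}}\right)^t>L^{36t}=M-1,$$
because $L^4\ge3^{120}>e^{28}2^{24}$. ∎

### B.4 Proof of Lemma 6

The hub has degree $M!/2$, terminals have degree $M!/2+b$, block nodes have degree 8, and path nodes have degree 2 or 3. So an isomorphism $G_\sigma\to G_{\sigma'}$ fixes $z$ and maps $x_i$ to $x_{\rho(i)}$ for some permutation $\rho$. It maps $B_i$ onto $B_{\rho(i)}$. It also maps each path to a path, preserving the end adjacent to $z$.

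The image of the path of the identity permutation has its $j$-th node adjacent to $x_{\rho(j)}$ for every $j$. It is therefore the path of $\rho$, so $\rho$ is even. Moreover $T_{\sigma(i)}\cong T_{\sigma'(\rho(i))}$ for all $i$, which forces $\sigma=\sigma'\rho$. Hence the signs agree.

Conversely, let $\rho$ be even. Fix $z$, send $x_i$ to $x_{\rho(i)}$, send $(\pi,j)$ to $(\rho\pi,j)$, and send $B_i$ to $B_{\rho(i)}$ by the identity of $[b]$. This is an isomorphism $G_{\sigma'\rho}\to G_{\sigma'}$.

For the types, partition the nodes into the following cells: the hub, the terminals, the block nodes, and for each $j$ the path nodes with second coordinate $j$. The number of neighbors that a node has in a given cell depends only on its own cell, and not on $\sigma$. For example, a terminal has $(M-1)!/2$ neighbors in each cell of path nodes. By induction on the rounds of refinement, the type of a node depends only on its cell. ∎

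### B.5 Proof of Lemma 7

We may assume that $\tau$ occurs on some $G_\sigma$. The *outline* of a schedule is obtained by replacing each node of $B_i$ with the symbol $i$, for every $i$, and keeping all other nodes.

Fix an outline $O$ of some schedule with transcript $\tau$. Let $J_i$ be the set of slots holding the symbol $i$, and let $I_i$ be the set of steps containing such a slot. The sets $I_i$ are disjoint, and each has $k$ steps in every pass. A step of $I_i$ has either two slots in $J_i$, or one slot in $J_i$ and the terminal $x_i$ in the other. By Lemma 6, all slots of $J_i$ record the common type of the block nodes.

Let $F_i(j)$ be the number of maps $J_i\to[b]$ satisfying three conditions:

1. In each pass, the steps of $I_i$ with two slots in $J_i$ list every edge of $T_j$ exactly once.
2. In each pass, the steps of $I_i$ with one slot in $J_i$ list every node of $[b]$ exactly once.
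3. The preimage of every node of $[b]$ is a chain.

A schedule of $G_\sigma$ with outline $O$ is exactly a choice, independently for each $i$, of a map satisfying conditions 1 and 2 with $j=\sigma(i)$. Now apply Lemma 3. Types do not depend on $\sigma$, so its conditions for nodes outside the blocks depend only on $O$, and they hold by the choice of $O$. Its conditions for the nodes of $B_i$ reduce to condition 3. Therefore $G_\sigma$ has exactly $\prod_iF_i(\sigma(i))$ schedules with outline $O$ and transcript $\tau$.

The contribution of $O$ to the signed sum is thus
$$\sum_\sigma\operatorname{sgn}(\sigma)\prod_{i=1}^MF_i(\sigma(i))=\det\big(F_i(j)\big)_{i,j\in[M]} .$$
Conditions 1–3 refer only to $T_j$ and the pattern of $(I_i,J_i)$. So blocks with isomorphic patterns give equal rows. By Lemma 4 there are at most $(3q)^{30pk}=L^k<M$ patterns up to isomorphism. Two rows are equal, and the determinant is zero. Summing over outlines proves the lemma. ∎

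### B.6 Proof of Theorem 1

Let $G=G_\sigma$ for an even $\sigma$, and let $H=G_{\sigma'}$ for an odd $\sigma'$. By Lemma 6 they are non-isomorphic. Isomorphic graphs have the same transcript counts, so the sum in Lemma 7 equals
$$\tfrac{M!}{2}\big(N_G(\tau)-N_H(\tau)\big).$$
Hence $G$ and $H$ are $(q,p)$-equivalent.

Their number of nodes is $n=1+M+Mb+M\cdot M!/2\le M^M\le2^{M^2}$. Since $M\le2L^{36L^2}$ and $L\ge3^{30}$,
$$\log_2\log_2n\le2\log_2M\le2+72L^2\log_2L\le L^3=(3q)^{90p}.$$
This is the stated bound. ∎

### B.7 Proof of Corollary 2

Take disjoint graphs $G_{\sigma_1},\dots,G_{\sigma_R}$, join their hubs in order by a path, and attach a leaf to the first hub. The leaf is the only node of degree 1, and the hubs are still recognized by their degrees. An isomorphism between two such graphs therefore fixes every hub and preserves every copy. By Lemma 6 and the hub-fixing isomorphisms in its proof, the isomorphism classes correspond exactly to the $2^R$ sequences of signs.

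The cells of the individual copies, together with the leaf, have the property used in Section B.4. So types do not depend on the permutations, and the block nodes within one copy share a type. The proof of Lemma 7 now applies to the blocks of any one copy, with all other nodes kept in the outline. Changing one sign thus preserves all transcript counts, and the corollary follows. ∎

## C Small Examples

### C.1 Proof of Theorem 2

There are twelve 5-cycles $Z$ on the terminals. Every automorphism of a 5-cycle is an even permutation. The cycles therefore form two orbits of size six under even permutations, and every odd permutation exchanges the orbits. Multiplication by 2 in $\mathbb Z_5$ is odd and takes the pentagon to the pentagram, so these lie in different orbits.

Even permutations of $\mathbb Z_5$ act as automorphisms of $D$. Thus $D\cup Z$ is isomorphic to $G$ for six cycles and to $H$ for the other six.

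In every $D\cup Z$, a terminal has two terminal neighbors and four pair neighbors. A pair node has one terminal neighbor and three pair neighbors. This gives 55 edges. It also shows that there are two types, which do not depend on $Z$.

*Non-isomorphism.* An isomorphism $G\to H$ preserves degrees, so it permutes the terminals by some $\rho$ taking the pentagon to the pentagram. This $\rho$ is odd.

The three pair neighbors of $(i,j)$ have as first coordinates the three elements other than $i$ and $j$. So $(i,j)$ is determined by its own terminal and the terminals of these neighbors. Its image must be $(\rho(i),\rho(j))$. But for odd $\rho$ this map sends adjacent pair nodes to non-adjacent ones, a contradiction.

*Equivalence.* With one state, the transcript consists only of types and tags. Consider all pairs $(Z,\omega)$, where $\omega$ is a one-pass schedule of $D\cup Z$. Let $i$ be the first step after which some component contains two terminals. A step merges at most two components, so this component contains exactly two terminals, say $x$ and $y$. No edge of $Z$ is read before step $i$. If step $i$ reads an edge of $Z$, that edge is $xy$.

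Form $\omega'$ by exchanging $x$ and $y$ in every edge of $Z$ read after step $i$. Then $\omega'$ is a schedule of $D\cup Z'$, where $Z'$ is the image of $Z$ under the transposition $(x\,y)$.

The nodes $x$ and $y$ have the same type, and from step $i$ onward they have the same nonzero tag. By induction on the steps, every node has the same tag in both runs at all times. Hence $\omega$ and $\omega'$ have the same transcript.

The first $i$ steps are unchanged, so $(Z,\omega)\mapsto(Z',\omega')$ is an involution. It exchanges the two orbits of cycles. Thus $6N_G(\tau)=6N_H(\tau)$ for every $\tau$. The claim about NPBA follows from Lemmas 1 and 2. ∎

### C.2 Proof of Theorem 3

*Construction.* Take nodes $x_1,\dots,x_{q+1}$, and number their $r=q(q+1)/2$ unordered pairs by $e=1,\dots,r$. All superscripts below lie in $\mathbb Z_2$. Add nodes $w_e^\alpha$ for $0\le e\le r$, and nodes $y_e^\beta$ and $u_e^{\alpha\beta}$ for $1\le e\le r$. Join $u_e^{\alpha\beta}$ to $w_{e-1}^\alpha$, $y_e^\beta$ and $w_e^{\alpha+\beta}$. Attach one leaf to $w_0^0$, two to $w_0^1$, three to $w_r^0$, and $i+3$ to each $x_i$.

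For $\varepsilon\in\mathbb Z_2^r$, complete the graph $G_\varepsilon$ as follows. If pair $e$ is $\{x_i,x_j\}$ with $i<j$, join $x_i$ to $y_e^{\varepsilon_e}$ and $x_j$ to $y_e^{\varepsilon_e+1}$. The graph is connected and simple. It has $8r+q+3$ non-leaves and $r+4q+10$ leaves, for a total of $9r+5q+13$ nodes.

*Isomorphism classes.* We claim that $G_\varepsilon\cong G_{\varepsilon'}$ exactly when $\sum_e\varepsilon_e=\sum_e\varepsilon'_e$ in $\mathbb Z_2$.

The nodes carrying leaves carry different numbers of them, so an isomorphism fixes each one. The $y$-nodes are the non-leaf neighbors of the $x$-nodes, so they are preserved as a set. The remaining non-leaves are the $w$-nodes and $u$-nodes. In the subgraph they induce, $w_e^\alpha$ has distance $2e$ and $u_e^{\alpha\beta}$ has distance $2e-1$ from $\{w_0^0,w_0^1\}$. The isomorphism preserves these layers, and hence also each pair $\{y_e^0,y_e^1\}$.

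It therefore has the form $w_e^\alpha\mapsto w_e^{\alpha+\gamma_e}$ and $y_e^\beta\mapsto y_e^{\beta+\delta_e}$, with $\gamma_0=\gamma_r=0$. Since the $x$-nodes are fixed, $\delta_e=\varepsilon_e+\varepsilon'_e$. The image of $u_e^{00}$ shows that $\gamma_e=\gamma_{e-1}+\delta_e$. So $\sum_e\delta_e=0$.

Conversely, if $\sum_e\delta_e=0$, these formulas define an isomorphism, together with $u_e^{\alpha\beta}\mapsto u_e^{\alpha+\gamma_{e-1},\,\beta+\delta_e}$. This proves the claim.

*Cancellation.* Fix a coloring $\varphi$ of the common node set with $q$ colors. Some pair $e=\{x_i,x_j\}$ is monochromatic. Flipping $\varepsilon_e$ only exchanges $x_i$ and $x_j$ as endpoints of two edges, so it does not change the monomial contributed by $\varphi$. It does reverse the parity of $\varepsilon$. Summing first over $\varepsilon$ and then over $\varphi$ gives
$$\sum_{\varepsilon\in\mathbb Z_2^r}(-1)^{\sum_e\varepsilon_e}P_q(G_\varepsilon)=0 .$$
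The left side equals $2^{r-1}\big(P_q(G)-P_q(H)\big)$, where $G$ and $H$ represent the even and odd isomorphism classes. Hence $P_q(G)=P_q(H)$. ∎
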